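# Convolution Smoothing Suppresses Quantile Crossing in ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution-smoothed quantile ReLU networks attain the same near-minimax rate as unsmoothed ones, which leaves open what the smoothing gains statistically. We ask whether it makes networks trained separately at different quantile levels fit together into a distribution. In location models, for global minimizers over any class of complexity $D$ with a free output bias, convex or not, we prove that neighbouring fits cross with frequency $O(D/\sqrt{nh})$ on every grid of levels, however fine. The bound is sharp over such classes when $h\ge\sqrt{D/n}$ or $D\ge n^{1/3}$, and a skip connection extends it to smooth heteroscedastic noise. For Besov smoothness $s>2d/3$, one bandwidth gives the near-minimax rate at each level, a vanishing crossing frequency and, with a Student kernel, a sampler that is consistent in total variation. Without smoothing, the sampler of a finite-precision network is at total variation distance one from the truth.

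## 1 Introduction

Quantile regression is seldom used at a single level. To describe a conditional distribution, one fits many levels and reads the fits together as a quantile function. Let $(x_i,y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)\in[0,1]^d\times\mathbb R$, and let $f^*_\tau(x)$ be the conditional $\tau$-quantile of $Y$. The classical estimator minimizes the pinball loss $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$. Luo, Wu and Wu (2026) train ReLU networks on its convolution with a kernel $K$,

$$\ell_{h,\tau}(u)=\int\rho_\tau(u+t)K_h(t)\,dt,\qquad K_h(t)=K(t/h)/h,$$

and call the result ConquerNet. They prove a near-minimax rate over Besov spaces whenever $h^2\lesssim n^{-s/(2s+d)}$. Padilla, Tansey and Chen (2022) obtained that rate without smoothing, and the condition allows $h$ to be arbitrarily small.

Luo, Wu and Wu close by proposing to integrate their loss over $\tau$, which gives a smoothed continuous ranked probability score. Each level has its own network in that objective, so its minimizer is the family $(\hat f_\tau)$ of separately trained fits. This raises our question. *Does smoothing make these fits assemble into a distribution?* We would like them to increase with $\tau$, and we would like $\hat f_U(x)$, with $U$ uniform, to have nearly the law of $f_U^*(x)$.

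Risk bounds do not answer this. A squared error of order $D/n$ orders two fits only if their levels are much more than $\sqrt{D/n}$ apart. Nor can one differentiate the first-order condition in $\tau$, as in linear models. A network class is not convex, so its minimizer need not be unique and can jump between unrelated networks as $\tau$ moves. We show that smoothing controls the total size of this motion, jumps included.

### 1.1 Related work

The closest result is due to Fernandes, Guerre and Horta (2021). In a linear model of fixed dimension, with $h\gg(\log n/n)^{1/3}$, they show that the smoothed estimator is differentiable in $\tau$ and that its derivative is consistent. Their argument uses the implicit function theorem. For unsmoothed linear regression quantiles, Neocleous and Portnoy (2008) prove monotonicity on sufficiently coarse grids.

For networks, crossing is handled by constraints, penalties or special architectures (Padilla et al., 2022; Shen et al., 2024, 2025), or by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010). Ghoshal and Chatterjee (2026) show that submodular penalties prevent crossing. Their lattice argument does not apply to networks of fixed size, which are not closed under maxima. Yao and Franklin (2026) observe that smoothing reduces crossing for boosted trees. We know of no earlier bound for a general nonconvex class at spacings below the estimation error.

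Our proofs borrow several ideas. We use degrees of freedom in the sense of Stein (1981), which Tibshirani (2015) studied for discontinuous estimators. We replace a minimizer by a Gibbs measure, as in the study of disorder chaos (Chatterjee, 2014). Our lower bound is a version of the random energy model of Derrida (1981).

### 1.2 Contributions

(i) We bound the crossing frequency of smoothed quantile regression over an arbitrary class, uniformly over grids and over the choice of minimizers. For kernels with heavy tails we also bound the variation of the whole path $\tau\mapsto\hat f_\tau$. Both results apply to the deep networks that are near-minimax over Besov spaces.

(ii) We prove a matching lower bound on the crossing frequency and two separations from the unsmoothed estimator. For $D\ge n^{1/3}$, the worst-case crossing frequency vanishes exactly when $h\gg D^2/n$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

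## 2 Preliminaries

Let $\mathcal I(L,W,S,B)$ be the class of ReLU networks with depth $L$, width $W$, and at most $S$ nonzero parameters, each bounded by $B$. Unless stated otherwise,

$$\mathcal F_0=\{f\in\mathcal I(L,W,S,B):\|f\|_\infty\le F\}.$$

Divide $[0,1]^d$ into $m$ congruent cubes. Let $\mathcal G$ be the space of functions that are polynomials of degree at most $k$ on each cube, with $k$ fixed. Our estimator is any measurable choice of

$$\hat f_\tau\in\mathop{\arg\min}_{f\in\mathcal F}\sum_{i=1}^n\ell_{h,\tau}(y_i-f(x_i)),\qquad\mathcal F=\mathcal F_0+\mathcal G.$$

For $m=1$ and $k=0$ this is ConquerNet, with the constraints imposed before the output bias is added. A larger $\mathcal G$ is a linear skip connection.

The kernel is a bounded even probability density with finite variance. It is nonincreasing on $[0,\infty)$ and satisfies $K(1/2)>0$. The uniform, Gaussian, Epanechnikov and Student $t_3$ kernels qualify. We take $0<h\le1$, except that $h=0$ denotes the pinball loss in Section 3.3.

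The population minimizer $q_\tau(x)$ is the conditional $\tau$-quantile of $Y+hZ$, where $Z\sim K$ is independent of $(X,Y)$. Dots denote derivatives in $\tau$. We write $\|\cdot\|_2$ for the $L^2(P_X)$ norm and $\|\cdot\|_n$ for its empirical version.

Fix $I=[\tau_-,\tau_+]\subset(0,1)$. For a deterministic grid $\Gamma=\{\tau_0<\tau_1<\cdots\}\subset I$ with finitely many spacings $\delta_j=\tau_j-\tau_{j-1}$, define the *crossing frequency* and the *increment error*

$$\mathrm{Cr}(\Gamma)=\sum_j\delta_j\,\mathbb P\big(\hat f_{\tau_j}(X)<\hat f_{\tau_{j-1}}(X)\big),$$

$$\mathrm{Inc}(\Gamma)=\sum_j\mathbb E\min\Big\{\delta_j,\ \big|(\hat f_{\tau_j}-\hat f_{\tau_{j-1}})(X)-(q_{\tau_j}-q_{\tau_{j-1}})(X)\big|\Big\}.$$

Here $X$ is a new covariate. On an equally spaced grid, $\mathrm{Cr}$ is proportional to the expected fraction of neighbouring pairs that cross. A small $\mathrm{Inc}$ means that the difference quotients estimate the quantile density $\dot q_\tau$.

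For $U$ uniform on $I$, let

$$\mathrm{TV}=\mathbb E\,\frac1n\sum_{i=1}^n d_{\rm TV}\big(\hat f_U(x_i),f^*_U(x_i)\big),$$

where the two laws are taken over $U$ with the data fixed. Finally, $V_I(\varphi)$ is the essential variation of a function $\varphi$ on $I$, that is, the mass of its distributional derivative.

Constants $c,C>0$ depend only on $I,K,F,k,d$ and the constants in the assumptions.

## 3 Theory

We first state the result for deep networks over Besov spaces. We then give the general bound behind it, followed by the lower bounds.

### 3.1 Rates over Besov spaces

**Assumption 1.** The density of $X$ is bounded above and away from zero on $[0,1]^d$.

**Assumption 2.** The conditional density $p(y|x)$ is positive and $C_0$-Lipschitz in $y$. With $\zeta=\partial_y\log p$,

$$|\zeta(y|x)|\le C_0(1+|y|),\qquad\mathbb E\big[e^{\zeta(Y|X)^2/C_0}\mid X\big]\le2,\qquad\mathbb E\big[|Y|\mid X\big]\le C_0.$$

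**Assumption 3.** $Y=\mu(X)+\varepsilon$, where $\mu$ lies in the unit ball of the Besov space $B^s_{r,r'}([0,1]^d)$, $s>d/r$, and $\|\mu\|_\infty\le F-1$. With $N\asymp n^{d/(2s+d)}$, one of the following holds.

- (a) The noise $\varepsilon$ is independent of $X$, and $\mathcal G$ consists of the constants.
- (b) The function $(t,x)\mapsto\mathbb P(\varepsilon\le t\mid X=x)$ has bounded continuous partial derivatives up to order $k+3$, where $k+1\ge s$, and $m\asymp N$.

Assumption 2 covers Gaussian, logistic, Laplace and Student noise with a finite mean. It implies $\dot q_\tau\ge c$ on $I$, and hence $\mathrm{Cr}\le C\,\mathrm{Inc}$. Case (b) lets the whole shape of the noise vary with $x$, while $\mu$ may be spatially inhomogeneous.

By Proposition 1 of Suzuki (2019), there are $L\asymp\log N$, $W\asymp N$, $S\asymp N\log N$ and $B\le N^C$ for which $\mathcal I(L,W,S,B)$ approximates every such $\mu$ uniformly to within $CN^{-s/d}$. We use this architecture.

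**Theorem 3.1.** *Under Assumptions 1–3,*

$$\sup_\Gamma\{\mathrm{Cr}(\Gamma)+\mathrm{Inc}(\Gamma)\}\le C\,h^{-1/2}\,n^{-\frac{2s-d}{4s+2d}}\log^4n.$$

*Suppose further that $s>2d/3$ and $h^2\asymp n^{-s/(2s+d)}$, and put $\alpha=\frac{3s-2d}{8s+4d}>0$. Then:*

1. *$\|\hat f_\tau-f^*_\tau\|_n^2=O_P(n^{-2s/(2s+d)}\log^4n)$ for each $\tau\in I$.*
2. *$\sup_\Gamma\mathrm{Cr}(\Gamma)\le Cn^{-\alpha}\log^4n$.*
3. *For the Student $t_3$ kernel, $\mathrm{TV}\le Cn^{-\alpha/3}\log^2n$.*

*The same holds if the parameters of $\mathcal F_0$ are restricted to a sufficiently fine finite set.*

**Remark 3.1.** Part 1 is the known rate, up to a logarithm. We include it to show that parts 2 and 3 hold at a bandwidth that preserves accuracy. No constraint or penalty links the levels.

### 3.2 General upper bound

We now let $\mathcal F_0$ be any class of functions bounded by $F$ that is compact in the supremum norm. Put

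$$\mathcal U=\{af+a'f'+g:\ f,f'\in\mathcal F_0,\ g\in\mathcal G,\ a,a'\in\mathbb R\}.$$

**Assumption 4.** There are numbers $D$ and $\eta$ with the following properties.

- (a) The sets $\{(x,y):y<u(x)\}$, $u\in\mathcal U$, cut at most $e^D$ subsets from any $n^3$ points.
- (b) For each $\tau\in I$, some $f^\circ_\tau\in\mathcal F$ satisfies $\|f^\circ_\tau-q_\tau\|_2^2\le D/n$.
- (c) For each $\tau\in I$, both $\dot q_\tau$ and $\ddot q_\tau$ are within $\eta$ of $\mathcal G$ in $\|\cdot\|_2$.

Thus $D/n$ is the usual bound on the squared error. In a location model, $\eta=0$. Set

$$\epsilon_n=\frac D{\sqrt{nh}}+\sqrt D\,\eta.$$

**Theorem 3.2.** *Suppose that Assumptions 1, 2 and 4 hold.*

*(i) For every grid, $\mathrm{Cr}(\Gamma)+\mathrm{Inc}(\Gamma)\le C\epsilon_n$.*

*(ii) Suppose that $K>0$ everywhere. There is a constant $C_1$ such that, for all $R\ge1$, with*

$$\epsilon_n'=\epsilon_n\Big(1+\sqrt{\frac D{nh\,K_h(R+C_1)}}\Big)+\frac1R,$$

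*we have*

$$\mathbb E\,\frac1n\sum_{i=1}^n\min\big\{1,V_I\big(\hat f_\cdot(x_i)-q_\cdot(x_i)\big)\big\}\le C\epsilon_n',\qquad\mathrm{TV}\le C(\epsilon_n'+h).$$

**Remark 3.2.** Since $q_\tau$ increases in $\tau$, the variation in (ii) dominates the total downward movement of the fitted path. It therefore measures all crossings over the continuum of levels.

**Remark 3.3.** The proof uses the fact that $\tau$ enters the objective only through the linear term $-\tau\sum_if(x_i)$. Under a Gibbs measure, the velocity of the fit relative to its expected drift is then a covariance with one scalar $T$. Cauchy–Schwarz bounds this covariance by two factors. One is the degrees of freedom, of order $D$. The other is the scaled variance of $T$. Invariance of $\mathcal F$ under $\mathcal G$ turns its integral over $\tau$ into first-order quantities, whose expectation is $O(D/h+n\eta^2)$. No Hessian is inverted.

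### 3.3 Lower bounds

**Theorem 3.3.** *Let $X$ be uniform, let $Y$ be independent of $X$ and satisfy Assumption 2, and let $\mathcal G$ consist of the constants. For large $n$, $0\le h\le c$ and $\log n\le D\le n$, there are a finite class $\mathcal F_0$ and an equally spaced grid $\Gamma$ such that*

$$\mathrm{Cr}(\Gamma)\ge c\min\Big\{1,\ \frac D{\sqrt{nh}},\ \Big(\frac{D^3}n\Big)^{1/4}\Big\}$$

*for every choice of minimizers. At every bandwidth, this class satisfies Assumption 4 with $F=4$, $\eta=0$ and $CD$ in place of $D$.*

The third term can be dropped if $h\ge\sqrt{D/n}$ or $D\ge n^{1/3}$. In either case the worst-case crossing frequency with $\eta=0$ has exact order $\min\{1,D/\sqrt{nh}\}$.

The theorem also separates the two losses. Take $n^{1/3}\le D\ll n^{3/7}$ and the class constructed for $h=0$. The unsmoothed fits cross with frequency bounded away from zero. On the same class, the bandwidth $h=(D/n)^{1/4}$ keeps the squared error at $O_P(D/n)$ and gives a vanishing crossing frequency on every grid.

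The second separation applies to the finite-precision networks of Theorem 3.1.

**Proposition 3.4.** *Let $h=0$, let $\mathcal F_0$ be finite, and let Assumption 2 hold. Suppose that ties are broken by a rule that depends only on the set of minimizers. Then $\tau\mapsto\hat f_\tau$ is a step function, and $\mathrm{TV}=1$.*

Rearrangement does not repair this, because it leaves the law of $\hat f_U(x)$ unchanged.

## 4 Discussion

Accuracy at one level bounds the bandwidth from above. Our results give a reason to bound it from below. In the window $D^2/n\ll h\lesssim(D/n)^{1/4}$, separately trained networks are accurate and are ordered at almost all neighbouring pairs of levels.

Several limits remain. Like the risk bounds of Luo, Wu and Wu, our theorems concern global minimizers, and we report no experiments. The lower bound uses a constructed class, so the full ReLU class may cross less often. The upper and lower bounds do not match when both $h<\sqrt{D/n}$ and $D<n^{1/3}$. The total variation result holds at the design points and needs a kernel with heavy tails, and we do not claim that its rate is optimal. Finally, we do not know whether heteroscedastic models require the skip connection.

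## A Proofs

Let $\bar K_h$ be the distribution function of $hZ$, and put $\Lambda(t)=\mathbb E(t-hZ)_+$, so that $\Lambda'=\bar K_h$. For a candidate $f$, write

$$v_i=f(x_i),\qquad\psi_i=\bar K_h(v_i-y_i),\qquad\kappa_i=K_h(v_i-y_i),\qquad e_i=v_i-q_\tau(x_i).$$

Up to a term that does not depend on $f$, the objective is

$$\mathcal L_\tau(f)=\sum_i\{\Lambda(v_i-y_i)-\tau v_i\}.$$

A subscript $i$ on a function of $x$ denotes its value at $x_i$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb E_y$ for expectation given the design, and $P,P_n$ for the population and empirical measures.

Let $\Phi$ and $\Phi_h$ be the conditional distribution functions of $Y$ and $Y+hZ$, with densities $p$ and $p_h=p*K_h$. We suppress $x$ in these functions. Assumption 2 has the following consequences, uniformly in $x$ and $h\le1$.

- Both densities are bounded and Lipschitz. By the moment and score bounds, they are bounded below on bounded sets.
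- The derivative $p_h'$ is $(C/h)$-Lipschitz, because $K$ has bounded variation.
- For $\tau\in I$ we have $|q_\tau|\le C$, $\dot q_\tau=1/p_h(q_\tau)\asymp1$ and $\ddot q_\tau=-p_h'(q_\tau)/p_h(q_\tau)^3$.
- We have $|p_h-p|\le Ch$ and $|\Phi_h-\Phi|\le Ch^2$, so $|q_\tau-f^*_\tau|\le Ch^2$.

Moreover $p\ge cp(t)$ within distance $1/(2+|t|)$ of $t$. Hence

$$p(t)\le C(1+|t|)\min\{\Phi(t),1-\Phi(t)\}.\tag{1}$$

In Sections A.1 and A.2 we work under Assumptions 1, 2 and 4. We may assume that $n$ is large and $\epsilon_n\le1$, since otherwise Theorem 3.2 is trivial. Then $D\le\sqrt{nh}\le nh$. Since $\mathcal G\subset\mathcal U$, Assumption 4(a) also gives $D\ge c(m+\log n)$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *There are a constant $B_0\ge1$ and an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le C/n$ on which the following holds. For all $\tau\in I$ and $f_0\in\mathcal F_0$, every minimizer of $g\mapsto\mathcal L_\tau(f_0+g)$ over $\mathcal G$ satisfies $\|g\|_\infty<B_0$.*

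*Proof.* We have $\rho_\tau(u-t)-\rho_\tau(u)\ge c|t|-2\min\{|t|,|u|\}$. Let $g$ be supported on one cube $Q$, with $\|g\|_\infty=B_0$. Averaging over $Z$ and using Jensen's inequality gives

$$\mathcal L_\tau(f_0+g)-\mathcal L_\tau(f_0)\ge c\sum_{x_i\in Q}|g_i|-2B_0\sum_{x_i\in Q}\min\Big\{1,\frac{|y_i|+C}{B_0}\Big\}.$$

Split $Q$ into a fixed number of congruent subcubes, so that every such polynomial exceeds $B_0/2$ in modulus on one of them. Outside probability $Ce^{-cn/m}$, each subcube contains at least $cn/m$ design points. The first sum is then at least $cB_0n/m$.

The second sum has mean at most $Cn/(mB_0)$. For large $B_0$, Chernoff's bound therefore makes the right side positive outside probability $Ce^{-cn/m}$. By convexity, any $g$ with supremum at least $B_0$ on $Q$ is then strictly improved by setting it to zero on $Q$. A union bound over the $m\le C\sqrt n$ cubes finishes the proof. ∎

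Let $\mathcal F^*=\{f_0+g:f_0\in\mathcal F_0,\ g\in\mathcal G,\ \|g\|_\infty\le3B_0\}$, and put $\chi(t)=\max\{-\frac14,\min\{t/h,\frac14\}\}$. Since $K\ge K(1/2)$ on $[-\frac12,\frac12]$,

$$|\chi(t-a)-\chi(t'-a)|\le C|\bar K_h(t)-\bar K_h(t')|\qquad\text{for }|a|\le h/4.\tag{2}$$

The next lemma shows that the observations near the fitted surface detect any change in the fit.

**Lemma A.2.** *There is an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\le1/n$ on which the following holds for all $f,f'\in\mathcal F^*$ and $0<t\le\infty$. With $b_i=\chi(v_i-y_i)-\chi(v_i'-y_i)$,*

$$\sum_i|b_i|\le C\Big(n\sum_ib_i(v_i-v_i')\Big)^{1/2},\tag{3}$$

$$(P+P_n)\min\{|f-f'|,t\}\le\frac Cn\sum_i|b_i|+C\min\{t/h,1\}\frac Dn.\tag{4}$$

*Proof.* Consider Boolean combinations of a bounded number of sets of the forms $\{y<u(x)\}$, $\{y>u(x)\}$ and $\{0<u(x)\}$, with $u\in\mathcal U$. They cut at most $e^{CD}$ subsets from any $2n$ points. By the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/n$ all such sets $E$ satisfy

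$$P(E)\le2P_n(E)+CD/n,\qquad P_n(E)\le2P(E)+CD/n.\tag{5}$$

Let $\Omega_1$ be this event.

Write $b_i=w_i(v_i-v_i')$, where

$$w_i=\frac1h\int_0^1\mathbf 1\{|\theta v_i+(1-\theta)v_i'-y_i|<h/4\}\,d\theta.$$

By (5), $\sum_iw_i\le C(n+D/h)\le Cn$. Cauchy–Schwarz gives (3).

For $r>0$, the lower bound on $p$ and (5) give

$$(P+P_n)(|f-f'|>r)\le\frac Ch\Big\{P_n\big(|f-f'|>r,\ |y-f|<h/8\big)+\frac Dn\Big\}.$$

If $t\le h/8$, integrate over $r\in(0,t)$. Since $\min\{|v_i-v_i'|,t\}\le h|b_i|$ whenever $|y_i-v_i|<h/8$, this gives (4).

For $t>h/8$, use the representation

$$|\chi(f-y)-\chi(f'-y)|=\int_{-1/4}^{1/4}\mathbf 1\{y+hz\text{ lies between }f\text{ and }f'\}\,dz.$$

Its $P$-mean is at least $cP|f-f'|$, and by (5) it is at most $\frac2n\sum_i|b_i|+CD/n$. Integrating (5) over level sets also gives $P_n|f-f'|\le2P|f-f'|+CD/n$. This proves (4). ∎

The following is a standard offset bound; compare Liang, Rakhlin and Sridharan (2015).

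**Lemma A.3.** *Fix $\tau\in I$. Let $\xi_i(t)$ be functions of $(t,x_i,y_i)$ with $\mathbb E_y\xi_i(t)=0$ and $|\xi_i(t)|\le C(1+|\zeta(y_i|x_i)|)$. For each constant $c>0$,*

$$\mathbb E\sup_{f\in\mathcal F^*}\Big(\sum_i\int_{q_{\tau,i}}^{v_i}\xi_i(t)\,dt-c\|e\|^2\Big)_+\le CD.\tag{6}$$

*Moreover, with the supremum taken over all minimizers of $\mathcal L_\tau$,*

$$\mathbb E\big[\mathbf 1_{\Omega_0}\sup\|e\|^2\big]\le CD.\tag{7}$$

*Proof.* Condition on the design. Apply Assumption 4(a) to the points $(x_i,l/n)$ with integers $|l|\le Cn$. This shows that the fitted vectors of $\mathcal F^*$ have a $1/n$-net of size at most $e^D$ in the maximum norm. Passing to the net costs $O(1)$ in expectation.

For a fixed vector, the integrals are independent, centred and sub-Gaussian with parameters $C|e_i|$. The bracket $\Xi$ in (6) therefore satisfies $\mathbb E_ye^{\lambda\Xi}\le1$ for a small constant $\lambda$. A union bound gives (6).

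For (7), take $\xi_i(t)=\Phi_h(t|x_i)-\bar K_h(t-y_i)$. On $\mathcal F^*$, the lower bound on $p_h$ gives

$$\mathcal L_\tau(f)-\mathcal L_\tau(q_\tau)\ge2c\|e\|^2-\sum_i\int_{q_{\tau,i}}^{v_i}\xi_i(t)\,dt.$$

At a minimizer the left side is at most $\mathcal L_\tau(f_\tau^\circ)-\mathcal L_\tau(q_\tau)$. By Assumption 4(b), this variable has mean in $[0,CD]$ and variance at most $D$. Now apply (6). ∎

We next introduce the Gibbs measure. Let $\pi$ be a probability measure on $\mathcal F_0$ with full support. Let $\varpi:\mathcal G\to[0,1]$ be smooth, equal to one for $\|g\|_\infty\le B_0$ and to zero for $\|g\|_\infty\ge2B_0$. For integers $\beta\ge1$, the symbols $\langle\cdot\rangle$, $\mathrm{Cov}$ and $\mathrm{Var}$ refer to $f=f_0+g$ drawn from the probability measure proportional to

$$e^{-\beta\mathcal L_\tau(f_0+g)}\,\varpi(g)\,\pi(df_0)\,dg.$$

Each $v_i$ has a density under this measure, because $\mathcal G$ contains the constants. In the rest of Sections A.1 and A.2, limits and $o(1)$ terms refer to $\beta\to\infty$ with $n$ fixed. For a bounded function $A$ of $v$, direct differentiation gives

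$$\partial_\tau\langle A\rangle=\beta\,\mathrm{Cov}\Big(A,\sum_jv_j\Big),\qquad\partial_{y_i}\langle A\rangle=\beta\,\mathrm{Cov}(A,\psi_i).\tag{8}$$

**Lemma A.4.** *(a) Fix data in $\Omega_0$. For $g\in\mathcal G$ and Lipschitz $A$,*

$$\sum_jg_j\langle\psi_j-\tau\rangle=o(1),\qquad\beta\,\mathrm{Cov}\Big(A,\sum_jg_j\psi_j\Big)=\Big\langle\sum_jg_j\partial_{v_j}A\Big\rangle+o(1).\tag{9}$$

*The errors are uniform in $\tau\in I$ and over bounded families of $g$ and $A$.*

*(b) Fix $\tau\in I$. Almost surely on $\Omega_0$,*

$$\langle\chi(v_i-a-y_i)\rangle\to\chi(\hat f_\tau(x_i)-a-y_i)\qquad\text{for }|a|\le h/4.$$

*If $K>0$ everywhere, then also $\langle v_i\rangle\to\hat f_\tau(x_i)$. For every admissible kernel, $\limsup\mathbb E\langle\|e\|^2\rangle\le CD$.*

*Proof.* (a) The derivative of $Ae^{-\beta\mathcal L_\tau}\varpi$ in the direction $g$ integrates to zero. The derivative of $\varpi$ is supported on a compact set which, by Lemma A.1, contains no minimizer. By compactness, $\mathcal L_\tau-\min\mathcal L_\tau$ is bounded away from zero on that set, uniformly in $\tau$. Balls of a fixed radius around minimizers have reference mass bounded below. Thus the term containing the derivative of $\varpi$ is exponentially small after normalization, and

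$$\Big\langle\sum_jg_j\partial_{v_j}A\Big\rangle=\beta\Big\langle A\sum_jg_j(\psi_j-\tau)\Big\rangle+o(1).$$

Apply this to $1$ and to $A$.

(b) The map $y\mapsto\min_{\mathcal F}\mathcal L_\tau$ is Lipschitz, so it is differentiable almost everywhere. At such a point, the objective of any minimizer touches it from above as a function of $y$, and its gradient is $-\psi$. Hence all minimizers have the same vector $\psi$. By (2) they have the same values of $\chi(v_i-a-y_i)$, and if $K>0$ they have the same $v$.

On $\Omega_0$ the Gibbs measure concentrates on the minimizers, which proves the convergence. The last claim follows from (7), the bound $\langle\|e\|^2\rangle\le Cn$, and the reverse Fatou lemma. ∎

Put $H_i=\beta\,\mathrm{Cov}(v_i,\psi_i)=\partial_{y_i}\langle v_i\rangle$ and $H=\sum_iH_i$. Since $\psi_i$ is a nondecreasing function of $v_i$, we have $H_i\ge0$. This sign lets the degrees of freedom control the dependence of $v_i$ on $y_i$.

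**Lemma A.5.** *For each $\tau\in I$,*

$$\limsup\mathbb EH\le CD,\qquad\limsup\mathbb E\sum_i\big|\mathbb E_y\langle\psi_i-\Phi_h(v_i|x_i)\rangle\big|\le CD,$$

$$\limsup\mathbb E\sum_i\big|\mathbb E_y\langle\kappa_i-p_h(v_i|x_i)\rangle\big|\le CD/h.$$

*Proof.* At $x_i$, let $\omega=p+\Phi(1-\Phi)$ and $d_i=\mathbb E_y\int\omega(y)H_i|_{y_i=y}\,dy$. Integration by parts gives

$$d_i=\mathbb E_y[\xi_i\langle e_i\rangle],\qquad\xi_i=2\Phi(y_i)-1-\zeta(y_i).$$

The $\xi_i$ are centred, so (6) and Lemma A.4(b) give $\limsup\mathbb E\sum_id_i\le CD$. Also $d_i\le C$ for every $\beta$. The first claim follows from $\mathbb E_yH_i\le d_i$.

Fix $w\in\mathbb R$ and set

$$G(v,y)=\Phi(\min\{y,v-w\})-\Phi(y)\Phi(v-w).$$

With $t=v-w$,

$$\partial_yG=p(y)\big(\mathbf 1\{y<t\}-\Phi(t)\big),\qquad\partial_vG=p(t)\big(\mathbf 1\{t<y\}-\Phi(y)\big).$$

By (1) and the monotonicity of $\Phi$, we have $|\partial_vG|\le C(1+|w|)\omega(y)$ for bounded $v$. Write the covariance using two independent draws. Since $\psi_i$ is monotone in $v_i$, we obtain

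$$\big|\beta\,\mathrm{Cov}(G(v_i,y_i),\psi_i)\big|\le C(1+|w|)\,\omega(y_i)H_i.$$

The function $y_i\mapsto\langle G(v_i,y_i)\rangle$ is Lipschitz and vanishes at $\pm\infty$. Its derivative is $\langle\partial_yG\rangle+\beta\,\mathrm{Cov}(G,\psi_i)$. Integrating this derivative over $\mathbb R$ gives

$$\big|\mathbb E_y\langle\mathbf 1\{y_i<v_i-w\}-\Phi(v_i-w)\rangle\big|\le C(1+|w|)d_i.$$

Integration against $K_h(w)\,dw$ proves the second claim. Integration against the signed measure $dK_h(w)$ proves the third, because $\int(1+|w|)\,|dK_h|\le C/h$. ∎

Let $g_\tau$ be the $L^2(P_X)$ projection of $\dot q_\tau$ onto $\mathcal G$. This projection is bounded in the supremum norm, by Assumption 1 and equivalence of norms on each cube. Hence $\|g_\tau\|_\infty\le C$ and $\|g_\tau-\dot q_\tau\|_2\le\eta$. Define

$$T=\sum_i(v_i-g_{\tau,i}\psi_i),\qquad J_\tau=(H\,\beta\,\mathrm{Var}\,T)^{1/2},\qquad\mathcal Q(f,f')=\sum_i(v_i-v_i')(\psi_i-\psi_i').$$

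**Lemma A.6.** *(a) Fix data in $\Omega_0$, and let $\gamma_\tau=\int_\sigma^\tau g_t\,dt$ for $\tau\in[\sigma,\sigma']\subset I$. Let $A_i$ be Lipschitz functions of one variable. Suppose that, for these $\tau$ and all $f,f'$ in the support of the Gibbs measure,*

$$\sum_i|A_i(v_i-\gamma_{\tau,i})-A_i(v_i'-\gamma_{\tau,i})|\le M\sqrt{\mathcal Q(f,f')}.$$

*Then, uniformly in $\tau$,*

$$\sum_i\Big|\frac d{d\tau}\langle A_i(v_i-\gamma_{\tau,i})\rangle\Big|\le MJ_\tau+o(1).$$

*(b) We have $\mathbb E\big[\mathbf 1_{\Omega_0}\liminf\int_IJ_\tau\,d\tau\big]\le C\sqrt n\,\epsilon_n$.*

*Proof.* (a) By (8) and (9), the $i$th derivative equals $\beta\,\mathrm{Cov}(A_i,T)+o(1)$. With two independent draws $f,f'$,

$$\sum_i|\beta\,\mathrm{Cov}(A_i,T)|\le\frac{\beta M}2\big\langle\sqrt{\mathcal Q}\,|T-T'|\big\rangle.$$

Apply Cauchy–Schwarz, using $\frac\beta2\langle\mathcal Q\rangle=H$ and $\frac12\langle(T-T')^2\rangle=\mathrm{Var}\,T$.

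(b) Expand the variance and apply (8) and (9) to its three terms. On $\Omega_0$,

$$\beta\,\mathrm{Var}\,T=\partial_\tau\sum_i\langle v_i\rangle-2\sum_ig_{\tau,i}+\sum_ig_{\tau,i}^2\langle\kappa_i\rangle+o(1).$$

Let $p_i$ and $p_i'$ be the values of $p_h(\cdot|x_i)$ and its derivative at $q_{\tau,i}$. Since $\dot q_{\tau,i}=1/p_i$, we get $\int_I\beta\,\mathrm{Var}\,T\,d\tau=\mathcal E+o(1)$, where

$$\mathcal E=\Big[\sum_i\langle e_i\rangle\Big]_{\tau_-}^{\tau_+}+\int_I\sum_ip_i(\dot q_{\tau,i}-g_{\tau,i})^2\,d\tau+\int_I\sum_ig_{\tau,i}^2\langle\kappa_i-p_i\rangle\,d\tau.\tag{10}$$

The variable $\mathcal E$ is defined for all data and satisfies $|\mathcal E|\le Cn/h$.

We first bound weighted sums of the errors. Let $g\in\mathcal G$ with $\|g\|_\infty\le C$. The first part of (9) and $\mathbb P(\Omega_0^c)\le C/n$ give $\limsup|\mathbb E\sum_ig_i\langle\psi_i-\tau\rangle|\le C$. Use Lemma A.5, the expansion $\Phi_h(v_i)-\tau=p_ie_i+O(e_i^2)$, and Lemma A.4(b). They give $\limsup|\mathbb E\sum_ig_ip_i\langle e_i\rangle|\le CD$. If $u$ is deterministic and $\|u-g\|_2\le C\eta$ for such a $g$, Cauchy–Schwarz now yields

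$$\limsup\Big|\mathbb E\sum_iu_ip_i\langle e_i\rangle\Big|\le C(D+\eta\sqrt{nD})\le C(D+n\eta^2).\tag{11}$$

Taking $u=\dot q_\tau$ bounds the expectation of the first term of (10). The second term has expectation at most $Cn\eta^2$. For the third, Lemma A.5 and the expansion $p_h(v_i)=p_i+p_i'e_i+O(e_i^2/h)$ give

$$\limsup\Big|\mathbb E\sum_ig_{\tau,i}^2\big\langle\kappa_i-p_i-p_i'e_i\big\rangle\Big|\le CD/h.$$

Here $g_{\tau,i}^2p_i'=-u_ip_i$ with $u=(g_\tau/\dot q_\tau)^2\ddot q_\tau$. This $u$ is within $C\eta$ of $\ddot q_\tau$, and hence of the projection of $\ddot q_\tau$ onto $\mathcal G$. So (11) applies again. The integrands are bounded uniformly in $\beta$, and therefore

$$\limsup\mathbb E[\mathbf 1_{\Omega_0}\mathcal E]\le C(D/h+n\eta^2),\qquad\limsup\mathbb E\int_IH\,d\tau\le CD.$$

For any $\theta>0$ we have $2J_\tau\le\theta H+\theta^{-1}\beta\,\mathrm{Var}\,T$. Fatou's lemma and optimization over $\theta$ give the bound $C\{D(D/h+n\eta^2)\}^{1/2}\le C\sqrt n\,\epsilon_n$. ∎

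The last lemma is a quantitative form of a continuity theorem of Davydov; see Davydov, Lifshits and Smorodina (1998).

**Lemma A.7.** *Let $\varphi:I\to\mathbb R$ and $\theta=V_I(\varphi-\mathrm{id})+\|\varphi-\mathrm{id}\|_{L^1(I)}$. Then $d_{\rm TV}(\varphi(U),U)\le C\theta$.*

*Proof.* Assume $\theta<\infty$ and take the right-continuous version of $\varphi$. Let $\nu$ be the variation measure of $\varphi-\mathrm{id}$. Let $E$ be the set of interior points $\tau$ with $\nu([\tau-r,\tau+r])\le r/2$ for all $r>0$. The Hardy–Littlewood maximal inequality gives $|I\setminus E|\le C\theta$.

The difference quotients of $\varphi$ on $E$ lie in $[\frac12,\frac32]$. Thus $\varphi$ maps the measure $\varphi'\mathbf 1_E\,d\tau$ to Lebesgue measure on $\varphi(E)$. Since $\int_E|\varphi'-1|\le\theta$, this image is within $C\theta$ in variation of the image of Lebesgue measure on $I$. Finally, $\varphi(E)$ has measure at least $|I|-C\theta$ and lies within distance $C\theta$ of $I$. Its symmetric difference with $I$ therefore has measure at most $C\theta$. ∎

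### A.2 Proof of Theorem 3.2

Work on $\Omega_0\cap\Omega_1$. The complement contributes at most $C/n\le C\epsilon_n$ to each quantity in the theorem.

(i) Choose $c_1>0$ with $c_1\|g_\tau\|_\infty\le1/4$ for all $\tau\in I$. Let $\sigma<\sigma'\le\sigma+c_1h$, so that $\|\gamma_\tau\|_\infty\le h/4$ on $[\sigma,\sigma']$. Apply (3) to $f-\gamma_\tau$ and $f'-\gamma_\tau$, and then use (2). This shows that Lemma A.6(a) applies to $A_i=\chi(\cdot-y_i)$ with $M=C\sqrt n$.

Integrate over $[\sigma,\sigma']$ and use Lemma A.4(b). Almost surely, the numbers $b_i$ of the pair $(\hat f_{\sigma'}-\gamma_{\sigma'},\hat f_\sigma)$ satisfy

$$\sum_i|b_i|\le C\sqrt n\,\liminf\int_\sigma^{\sigma'}J_\tau\,d\tau.$$

If $\delta_j\le c_1h$, apply this to $[\tau_{j-1},\tau_j]$ and use (4) with $t=\delta_j$. Otherwise split that interval into pieces with lengths in $[c_1h/2,c_1h]$, use (4) with $t=\infty$ on each piece, and add. In both cases,

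$$P\min\Big\{\Big|\hat f_{\tau_j}-\hat f_{\tau_{j-1}}-\int_{\tau_{j-1}}^{\tau_j}g_\tau\,d\tau\Big|,\ \delta_j\Big\}\le\frac C{\sqrt n}\liminf\int_{\tau_{j-1}}^{\tau_j}J_\tau\,d\tau+\frac{C\delta_jD}{nh}.$$

Replacing $g_\tau$ by $\dot q_\tau$ costs at most $\delta_j\eta$. Sum over $j$, using that a sum of lower limits is at most the lower limit of the sum. Lemma A.6(b) then gives

$$\mathrm{Inc}(\Gamma)\le C\big(\epsilon_n+\eta+D/(nh)\big)\le C\epsilon_n.$$

The bound on $\mathrm{Cr}$ follows.

(ii) Let $C_1=F+3B_0$ and $\lambda=K_h(R+C_1)$. If $|y_i|\le R$, then $(v_i-v_i')(\psi_i-\psi_i')\ge\lambda(v_i-v_i')^2$. Use $|u|\le\min\{|u|,t\}+u^2/t$ together with (2)–(4). For every $t>0$,

$$\sum_{|y_i|\le R}|v_i-v_i'|\le C\sqrt{n\mathcal Q}+\frac{CtD}h+\frac{\mathcal Q}{\lambda t}.$$

Optimizing over $t$ shows that Lemma A.6(a) applies on $I$ to $A_i(v)=v\mathbf 1\{|y_i|\le R\}$, with $M=C(\sqrt n+\sqrt{D/(h\lambda)})$.

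By Lemma A.4(b) and Fubini's theorem, almost surely $\langle v_i\rangle\to\hat f_\cdot(x_i)$ in $L^1(I)$. Variation is lower semicontinuous under this convergence, so

$$\sum_{|y_i|\le R}V_I\big(\hat f_\cdot(x_i)-q_\cdot(x_i)\big)\le M\liminf\int_IJ_\tau\,d\tau+\sum_i\int_I|g_{\tau,i}-\dot q_{\tau,i}|\,d\tau.$$

Lemma A.6(b) and $\mathbb P(|Y|>R)\le C_0/R$ prove the first claim.

For the second, put $e(\tau)=\hat f_\tau(x_i)-q_\tau(x_i)$ and $\varphi(\tau)=\Phi_h(\hat f_\tau(x_i)|x_i)$. The function $(\tau,e)\mapsto\Phi_h(q_\tau+e)-\tau$ vanishes at $e=0$. Its derivatives in $\tau$ and $e$ are bounded by $C|e|$ and $C$. Since $\Phi_h$ is injective, Lemma A.7 gives

$$d_{\rm TV}\big(\hat f_U(x_i),q_U(x_i)\big)\le C\min\{1,V_I(e)\}+C\|e\|_{L^1(I)}.$$

By (7), the last term contributes at most $C\sqrt{D/n}\le C\epsilon_n$ on average. Finally, $q_U(x)$ and $f_U^*(x)$ have densities $p_h/|I|$ and $p/|I|$ on bounded intervals whose endpoints differ by $O(h^2)$. Their distance is at most $Ch$. ∎

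### A.3 Proof of Theorem 3.1

The class $\mathcal F_0$ is compact because its parameters are bounded. We verify Assumption 4.

Fix two sparsity patterns, and regard a basis of $\mathcal G$ as additional inputs. The corresponding part of $\mathcal U$ is a ReLU network with $O(S)$ parameters and $O(L)$ layers. Its pseudodimension is $O(SL\log S)$ (Bartlett et al., 2019). There are $e^{O(S\log n)}$ pairs of patterns. Sauer's lemma gives Assumption 4(a) with $D\asymp N\log^4n$.

Suzuki's approximation lies in $\mathcal F_0$ for large $n$. It keeps its accuracy after sufficiently fine rounding of its nonzero parameters.

In case (a), $q_\tau-\mu$ is constant in $x$, so $\eta=0$. In case (b), the conditional distribution function of $\varepsilon+hZ$ obeys the same derivative bounds as that of $\varepsilon$. By the implicit function theorem, $q_\tau(x)-\mu(x)$ has bounded derivatives in $(\tau,x)$ up to order $k+3$. Taylor expansion on each cube then places $q_\tau-\mu$, $\dot q_\tau$ and $\ddot q_\tau$ within $Cm^{-(k+1)/d}\le CN^{-s/d}$ of $\mathcal G$.

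Since $N^{-2s/d}\asymp N/n$, Assumption 4 holds with $\eta\le C\sqrt{N/n}$. Thus $\epsilon_n\le CN\log^4n/\sqrt{nh}$. Theorem 3.2(i) gives the first display and part 2. Part 1 follows from (7) and $|q_\tau-f_\tau^*|\le Ch^2$.

For the $t_3$ kernel, $K_h(R+C_1)\ge ch^3/R^4$. Since $h^4\asymp N/n$, we have $\epsilon_n'\le CR^2n^{-\alpha}\log^6n+1/R$. Taking $R=n^{\alpha/3}/\log^2n$ and noting that $h\le Cn^{-\alpha/3}$ proves part 3. ∎

### A.4 Proof of Theorem 3.3

Put

$$a=\sqrt{D/n},\qquad\bar h=\max\{h,a\},\qquad w=\frac D{\sqrt{n\bar h}}=\min\Big\{\frac D{\sqrt{nh}},\Big(\frac{D^3}n\Big)^{1/4}\Big\}.$$

By decreasing $D$, we may assume $w\le1$. Then $D\le\sqrt n$ and $a\to0$. We must show that $\mathrm{Cr}(\Gamma)\ge cw$.

Divide the domain into $n^3$ cells of equal volume. Let $\mathcal F_0$ consist of $M=\lfloor e^D\rfloor$ random functions that are constant on the cells, with independent $N(0,a^2)$ values. We condition on $X,x_1,\dots,x_n$ lying in distinct cells, which has probability $1-O(1/n)$. The candidates then have fitted vectors $az^1,\dots,az^M$, where the $z^l$ are independent with the standard Gaussian law $\mathbb G$ on $\mathbb R^n$.

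Fix two levels $\tau$ and $\tau'=\tau+\delta$ in $I$. Here $\delta=C_3a$, with $C_3$ chosen below. Define

$$A(z)=\min_{b\in\mathbb R}\mathcal L_\tau(b\mathbf 1+az),\qquad A'(z)=\min_{b\in\mathbb R}\mathcal L_{\tau'}(b\mathbf 1+az),\qquad\Delta=A'-A.$$

Both $A$ and $A'$ are convex and $\sqrt D$-Lipschitz. Their gradients are $a(\psi-\tau\mathbf 1)$ and $a(\psi'-\tau'\mathbf 1)$, evaluated at the optimal biases. For $h=0$, the gradient bounds below hold for all subgradients.

*Step 1: gradient bounds.* Let $\bar q=(q_\tau+q_{\tau'})/2$, $\mathcal N=\{i:|y_i-\bar q|\le\bar h/4\}$ and $\psi_i^0=\bar K_h(q_\tau-y_i)$. Write $a(\psi^0-\tau\mathbf 1)=\sigma u_1$, with $u_1$ a unit vector. Put

$$t_i=a(C_4+|z_i|),\qquad r_i=\bar K_h(q_\tau-y_i+t_i)-\bar K_h(q_\tau-y_i-t_i).$$

We choose large constants $C_2,C_3,C_4$ in this order. Outside probability $e^{-4D}$, the pair $(y,z)$ has the following properties.

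1. For $\vartheta\in\{\tau,\tau'\}$, the average of $\bar K_h(b+az_i-y_i)$ is below $\vartheta$ at $b=q_\vartheta-C_2a$ and above $\vartheta$ at $b=q_\vartheta+C_2a$.
2. $\|r\|^2\le Cna^2/\bar h$.
3. $|\mathcal N|\le Cn\bar h$, and at least $cn\bar h$ indices in $\mathcal N$ have $|z_i|\le1$.
4. $\sigma\asymp\sqrt D$ and $|z\cdot u_1|\le4\sqrt D$.

In property 1 the means differ from $\vartheta$ by at least $2a$, so Hoeffding's inequality gives failure probability at most $4e^{-8D}$. Properties 3 and 4 follow from binomial and Gaussian tail bounds, since $n\bar h\ge D/a\gg D$.

For property 2, note that $r_i\le Ct_i/\bar h$ and $\mathbb E[r_i|z_i]\le Ct_i$. Hence $\xi_i=(\bar hr_i/a)^2$ satisfies $\xi_i\le C(1+z_i^2)$ and $\mathbb E[\xi_i|z_i]\le C\bar h(1+z_i^2)$. It follows that $\mathbb Ee^{c\xi_i}\le1+C\bar h$, and Chernoff's bound applies.

Let $\mathcal T$ be the set of $z$ with these properties. With probability at least $1/2$ over $y$, we have $\mathbb G(\mathcal T^c)\le e^{-2D}$. Fix such a $y$.

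Consider any point within distance 2 of some $z\in\mathcal T$. By property 1, its optimal biases lie within $(C_2+2)a$ of $q_\tau$ and $q_{\tau'}$. Choose $C_3$ so that $q_{\tau'}-q_\tau\ge2(C_2+7)a$. Then choose $C_4$ so that both fitted values at $x_i$ are at distance less than $t_i$ from $q_\tau$. Thus $|\psi_i-\psi_i^0|$ and $|\psi_i'-\psi_i^0|$ are at most $r_i$, and property 2 gives

$$\|\nabla A-\sigma u_1\|+\|\nabla\Delta\|\le Cw.\tag{12}$$

Also $\psi_i'\ge\psi_i$ for all $i$. If $|z_i|\le1$, the two fitted values enclose $[\bar q-2a,\bar q+2a]$. If in addition $i\in\mathcal N$, then $\psi_i'-\psi_i\ge ca/\bar h$. So the unit vector $u_0=\mathbf 1_{\mathcal N}/\sqrt{|\mathcal N|}$ satisfies

$$u_0\cdot\nabla\Delta\ge(c-C\bar h)w,\qquad|u_0\cdot u_1|\le C\sqrt{\bar h}.$$

Let $u_2$ be the normalized component of $u_0$ orthogonal to $u_1$. Since $\bar h$ is small, there is a constant $c_2\in(0,1]$ with

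$$u_2\cdot\nabla\Delta\ge4c_2w.\tag{13}$$

*Step 2: the lowest values of $A$.* The law of the convex function $A$ can have an atom only at its minimum. By (12), that minimum is not attained in $\mathcal T$. Hence some $t$ satisfies $\mathbb G(A\le t)=1/M$. We claim that

$$\mathbb G(A\le t+1)\le C/M,\qquad\mathbb G(t-1<A\le t)\ge c/M.\tag{14}$$

Translation by $-2u_1/\sigma$ maps $\mathcal T\cap\{A\le t+1\}$ into $\{A\le t\}$. By property 4 it changes the Gaussian density by a bounded factor. This proves the first bound.

Gaussian concentration shows that the median of $A$ is at most $t+2D$. By Prékopa's theorem, $t\mapsto\log\mathbb G(A\le t)$ is concave. Its increase over $[t-1,t]$ is therefore at least $\log(M/2)/(2D)\ge1/4$. This proves the second bound.

*Step 3: the best candidate changes.* Call two points *inverted* if $A$ and $A'$ order them in strictly opposite ways. Fix $z^*$ with $t-1<A(z^*)\le t$. We claim that

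$$\mathbb G\{z:A(z)\le t+1,\ z\text{ and }z^*\text{ are inverted}\}\ge cw/M.\tag{15}$$

Let $z\in\mathcal T$ with $t-1<A(z)\le t$. By (13), one of $z$ and $z-\mathrm{sgn}(z\cdot u_2)u_2$ satisfies $|\Delta-\Delta(z^*)|\ge2c_2w$. This shift is at most two-to-one and lowers the Gaussian density by a factor of at most $e^{1/2}$. By (12), it changes $A$ by at most $C$. By (14), the set

$$\mathcal B=\{z:\ \mathrm{dist}(z,\mathcal T)\le1,\ |A(z)-A(z^*)|\le C,\ |\Delta(z)-\Delta(z^*)|\ge2c_2w\}$$

therefore has Gaussian measure at least $c/M$.

Take a line parallel to $u_1$ that meets $\mathcal B$. At each point of the intersection, $A$ has slope at least $\sigma/2$ along the line. By convexity, the intersection has diameter $O(1/\sigma)$.

Since $\sigma\to\infty$, we can enclose the intersection in a segment of length $O(1/\sigma)$ on which (12) holds and $A$ takes every value within 1 of $A(z^*)$. On this segment the Gaussian density varies by a bounded factor, and $\Delta$ varies by at most $Cw/\sigma\le c_2w$.

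Consider the part of the segment where $|A-A(z^*)|<c_2w$ and $A-A(z^*)$ has the sign opposite to $\Delta-\Delta(z^*)$. It has length at least $c_2w/(2\sigma)$. Each of its points is inverted with $z^*$ and satisfies $A\le t+1$. Integrating over lines proves (15).

Now consider the event that exactly two candidates satisfy $A\le t+1$ and that these two are inverted. By (14) and (15), its probability is at least

$$\binom M2\cdot\frac cM\cdot\frac{cw}M\cdot\Big(1-\frac CM\Big)^{M-2}\ge cw.$$

On this event, the levels $\tau$ and $\tau'$ select different candidates.

*Step 4: crossing.* Outside probability $Me^{-2D}\le1/n=o(w)$, all candidates lie in $\mathcal T$. The selected candidates are then almost surely unique, and the two biases differ by at most $Ca$. The values of these candidates at $X$ are independent $N(0,a^2)$ variables that play no part in the selection. The fits therefore cross at $X$ with conditional probability at least $c$.

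Let $\Gamma$ have spacing $\delta$ and cover at least half of $I$. Averaged over the random class, $\mathrm{Cr}(\Gamma)\ge cw$. Outside probability $C/n$, all members of the class are bounded by $4a\sqrt D\le4$, and the first has $\|f\|_2^2\le2D/n$. Some realization has these two properties and satisfies $\mathrm{Cr}(\Gamma)\ge cw$.

For that realization, $\mathcal U$ is a union of $M^2$ linear spaces of dimension at most three, and $q_\tau$ is constant in $x$. Assumption 4 thus holds with $CD$ and $\eta=0$. ∎

### A.5 Proof of Proposition 3.4

For each $f_0\in\mathcal F_0$, minimization over $\mathcal G$ is a linear program whose cost is affine in $\tau$. Its value is piecewise linear in $\tau$ with finitely many pieces. Since $\mathcal F_0$ is finite, the same holds for $\min_{\mathcal F}\mathcal L_\tau$.

The objective of any fixed $f$ is affine in $\tau$ and lies above this value. If it touches the value at an interior point of a piece, it agrees with it on the whole piece. The set of minimizers is therefore constant on the interior of each piece. Hence $\hat f_U(x_i)$ takes finitely many values, whereas $f_U^*(x_i)$ has a density. ∎
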